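# Inference without the linearity condition: a characterization of the distribution transformation in high-dimensional single index models

Claude

*Autonomous unpublished manuscript*

## Abstract

After a transformation of the response, a sparse single index model can be tested as if it were linear, provided the predictors satisfy the linearity condition. That condition is usually defended as approximately true in high dimensions. The defence needs many active predictors, whereas debiasing needs fewer than $\sqrt n$. We ask whether both needs can be met. In transformation models they can, for exactly one transformation: the distribution function of the response. Let $s$ be the number of active predictors. With no linearity or symmetry condition, the rank-based group test is honest for locally dependent designs and evenly spread effects when $s\gg(n\log p)^{1/3}$. Under moment conditions, the rank-based multiple test controls the false discovery rate for most coefficient vectors when $s\gg(n/\log p)^{1/3}$. Both thresholds are sharp, logarithms included. For every other transformation, including normal scores, there is a model of the same class in which the size tends to one and at least half of the discoveries are asymptotically false. The main tool is a second-order Hall–Li expansion whose error does not depend on the ambient dimension.

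## 1 Introduction

The single index model (SIM) for a response $Y$ and centred predictors $X\in\mathbb R^p$ is

$$Y=g(X^\top\beta,\epsilon),\qquad \epsilon\perp X, \tag{1.1}$$

with $g$ unknown. The linearity condition (LC) asks that $E(X\mid X^\top\beta)$ be linear. Under LC, the least-squares coefficient of any transformation of $Y$ is proportional to $\beta$ [12]. This underlies the rank LASSO [16] and the debiased tests of [8]. Yang, Shi, Guo and Zou [21] choose the distribution function $F$ of $Y$ as the transformation. They obtain an honest group test and false discovery rate (FDR) control, with no moment condition on the noise. Their reason for choosing $F$ is robustness to outlying responses, which any bounded transformation would provide.

LC holds in all directions only for elliptical designs [7]. Both [16] and [21] therefore appeal to Hall and Li [11], who showed that it holds approximately in most directions of a high-dimensional space. For a sparse direction, however, the relevant dimension is the sparsity $s$ and not $p$. A test needs the approximation error to be below $n^{-1/2}$, and its theory needs $s=o(\sqrt n)$. So we ask:

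*Is there any sparsity level at which approximate linearity is accurate enough for inference, and does the answer depend on the transformation?*

Existing bounds do not produce such a level. Quantitative Hall–Li theorems are given in [19], and bias bounds for independent predictors in [1, 10]. The closest result is [9]. For a smooth link, well-spread coefficients and conditional moment restrictions on the design, it gives a coordinatewise error $O(1/s)$. This is negligible only when $s\gg\sqrt n$, which is where debiasing stops working.

We answer the question in the transformation model

$$Y=g_0(X^\top\beta+\epsilon), \tag{1.2}$$

where $g_0$ is unknown and strictly increasing, and $\epsilon$ has an unknown continuous law. Both models in the main simulations of [21] have this form. There are three contributions.

- **Approximation.** We expand the failure of LC to second order. The leading term is the skewness of the design times a curvature of the link, and ranks cancel it. The coordinatewise error falls from $s^{-1}$ to $s^{-3/2}$, and the Euclidean error from $s^{-1/2}$ to $s^{-1}$ (Section 3.1).
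- **Inference.** The LASSO procedures of [21], unmodified, remain valid without LC in a window that runs from about $n^{1/3}$ to $n^{1/2}$ (Sections 3.2 and 3.3). We locate its lower end exactly (Section 4).
- **Uniqueness.** For any other transformation the window is empty. We also determine all SIMs in which ranks have the cancellation property (Section 4).

**Notation.** We write $\Sigma=\operatorname{Var}(X)$, $V=X^\top\beta$ and $U=F(Y)$. The law of $g(v,\epsilon)$ is assumed continuous for each $v$, so $U$ is uniform. A prime on a random variable denotes an independent copy. $N$ is standard normal, with density $\varphi$, distribution function $\Phi$ and tail $\bar\Phi$, and $He_k$ are the monic Hermite polynomials. The empirical inner product and norm are $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$. Positive constants $c,C$ do not depend on $n,p,s$.

## 2 Pseudo-linear inference based on a transformed response

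A *score* is a fixed function $J$ on $(0,1)$ such that $J(U)$ is centred and sub-Gaussian. Its pseudo-linear coefficient is $\beta_J=\Sigma^{-1}E\{XJ(U)\}$. The data enter through working responses $y_i$ satisfying

$$\sum_{i=1}^n\{y_i-J(U_i)\}^2=O_p(\log n). \tag{2.1}$$

The *distribution transformation* has $J(u)=u-1/2$ and $y_i=F_n(Y_i)-1/2$, where $F_n$ is the empirical distribution function. We write $\beta_F$ for its coefficient. The normal scores $y_i=\Phi^{-1}\{nF_n(Y_i)/(n+1)\}$, common in genetics [15], also satisfy (2.1): the sum is $O_p(\log\log n)$ [6].

Let $Z_j$ be $X$ without $X_j$, and let $\theta_j$ be the population coefficient of $X_j$ on $Z_j$. Let $\hat\beta$ and $\hat\theta_j$ be the LASSO fits of $y$ on $X$ and of $X_j$ on $Z_j$. The loss is $\frac12\|\cdot\|_n^2$ and the penalty level is $\lambda=C_\lambda\sqrt{\log p/n}$, with $C_\lambda$ sufficiently large. Put $\hat W_{ij}=X_{ij}-Z_{ij}^\top\hat\theta_j$ and $\hat e_{ij}=y_i-Z_{ij}^\top\hat\beta_{-j}$. The statistics of [21] are

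$$T_{nj}=\sqrt n\langle\hat e_j,\hat W_j\rangle_n,\qquad \hat\sigma_j=\|\hat W_j\hat e_j+\hat m_j(Y)\|_n,\qquad \tilde T_{nj}=T_{nj}/\hat\sigma_j,$$

where $\hat m_j(y)=n^{-1}\sum_i\hat W_{ij}\{I(Y_i\ge y)-F_n(Y_i)\}$.

**Group test.** For a set $\mathcal G$ of size $p_0$, reject $\beta_{\mathcal G}=0$ when $M_{n,\mathcal G}=\max_{j\in\mathcal G}\tilde T_{nj}^2$ is at least

$$c_{\mathcal G}=2\log p_0-\log\log p_0-\log\pi-2\log\log(1-\alpha)^{-1}.$$

**Multiple test.** Let $R(t)=\#\{j:|\tilde T_{nj}|\ge t\}$. Let $\hat t$ be the infimum of those $t\in[0,\sqrt{2\log p-\log\log p}]$ with $2p\bar\Phi(t)\le\alpha\{R(t)\vee1\}$. If there are none, set $\hat t=\sqrt{2\log p}$. Reject $\beta_j=0$ when $|\tilde T_{nj}|\ge\hat t$. We write FDP for the proportion of false rejections among all rejections.

Under LC, every score has $\beta_{Jj}=0$ whenever $\beta_j=0$. Without LC the scores differ, because of the following identity.

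**Proposition 2.1.** *In model (1.2), let $D=X-X'$ and $G(t)=\Pr(\epsilon'-\epsilon\le t)-1/2$. Then*

$$\Sigma\beta_F=\tfrac12E\{D\,G(D^\top\beta)\}. \tag{2.2}$$

Indeed, the left side is $E\{XG(V-V')\}$. Exchanging the two copies and using that $G$ is odd gives (2.2).

The pairwise form of rank regression is familiar [16, 18]. What matters here is that $D$ is symmetric however skewed $X$ is. Ranking the response therefore symmetrizes the design.

## 3 Theoretical properties

The assumptions are collected in Appendix A.1. None of them imposes LC or symmetry.

### 3.1 Approximation error bounds

The first bound holds in every direction, for linear filters of locally dependent variables.

**Theorem 3.1.** *In model (1.2), let Assumptions A.2 and A.3 hold, and put $\kappa=EG'(D^\top\beta)>0$. For all $\beta$ and all $1\le q\le\infty$,*

$$\|\beta_F-\kappa\beta\|_q\le C\|\beta\|_\infty^2\|\beta\|_q .$$

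The second bound holds in most sparse directions and uses no independence structure. Fix a set $S$ of size $s$. We say that $\beta$ has *Gaussian coefficients* if $\beta_S\sim N(0,I_s/s)$ and $\beta_{S^c}=0$. The vector $\beta$ is drawn once, and the data are generated given $\beta$.

**Theorem 3.2.** *Let Assumption A.4 hold and let $\beta$ have Gaussian coefficients. Put $\tau^2=\operatorname{tr}(\Sigma_{SS})/s$.*

*(i) For any measurable $h:\mathbb R\to[-1,1]$, let $c_h=\tau^{-2}E\{h(\tau N)(N^2-1)\}$. Then*

$$E_\beta\min_{\kappa}\Big\|E_X\{Xh(X^\top\beta)\}-\kappa\Sigma\beta-\frac{c_h}2E_X\{X(X^\top\beta)^2\}\Big\|_2^2\le\frac C{s^2}.$$

*(ii) In model (1.2), for any continuous noise law,*

$$E_\beta\min_\kappa\|\beta_F-\kappa\beta\|_2^2\le C/s^2 .$$

*The constant depends only on the constant in Assumption A.4.*

Part (i) applies to any bounded transformation in any SIM, and needs no smoothness. Its last term, curvature times skewness, can be of order $s^{-1/2}$. Part (ii) says that ranks remove it. The gain from symmetry parallels the result of Bobkov, Chistyakov and Götze [3] on the distribution of a typical projection. Our object is a $p$-dimensional regression vector, and $p$ may be arbitrarily larger than $s$.

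### 3.2 Asymptotic null distribution

**Theorem 3.3.** *Consider any sequence of models (1.2) satisfying Assumptions A.1–A.3, with $\|\beta\|_2\le C$ and*

$$n\log p\,\|\beta\|_\infty^6\to0. \tag{3.1}$$

*Use the distribution transformation and let $p_0\to\infty$. If $\beta_{\mathcal G}=0$, then for each $t$,*

$$\Pr(M_{n,\mathcal G}-2\log p_0+\log\log p_0\le t)\to\exp(-\pi^{-1/2}e^{-t/2}).$$

*If instead $\kappa\|\beta_{\mathcal G}\|_\infty\sqrt{n/\log p}\to\infty$, the power tends to one.*

The sequence is arbitrary, so the convergence is uniform and the test is honest. This is the limit that [21] state under LC. When the nonzero effects are of order $s^{-1/2}$, the admissible range is

$$(n\log p)^{1/3}\ll s\ll\sqrt n/(\log p)^2 .$$

### 3.3 False discovery rate control

The FDR tolerates a few biased coordinates, so the Euclidean bound of Theorem 3.2 is enough.

**Theorem 3.4.** *In model (1.2), fix any continuous noise law. Let Assumptions A.1 and A.4 hold, let $\beta$ have Gaussian coefficients, and suppose that $s^3\log p/n\to\infty$. With the distribution transformation,*

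$$\mathrm{FDP}\le\alpha+o_p(1),\qquad\text{and hence}\qquad\limsup\mathrm{FDR}\le\alpha .$$

*The proportion of active predictors that are discovered tends to one in probability.*

Here probabilities include the draw of $\beta$.

## 4 Analytic studies: sharpness and uniqueness

One design suffices for all the converses. Let $\eta_k$ be standardized $\mathrm{Beta}(1,2)$ variables and $N_k$ standard normal variables, all independent. For even $p$, put

$$X_{2k-1}=(\eta_k+N_k)/\sqrt2,\qquad X_{2k}=(\eta_k-N_k)/\sqrt2 . \tag{4.1}$$

Then $\Sigma=I$, and the design meets all our assumptions. Take the active set $S=\{1,3,\dots,2s-1\}$ and the null group $\mathcal G=\{2,4,\dots,2s\}$. The coefficients are either Gaussian or *flat*, meaning $\beta_j=s^{-1/2}$ on $S$.

For a fixed link and noise law in (1.1), let $Y_0=g(N,\epsilon)$ have distribution function $F_0$. Define the *curvature*

$$\mathcal C(J)=E[J\{F_0(Y_0)\}(N^2-1)].$$

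**Theorem 4.1.** *Take design (4.1), with $s\to\infty$ and $(n,p,s)$ as in Assumption A.1.*

*(i) Suppose $\mathcal C(J)\ne0$. For both flat and Gaussian coefficients, the group test rejects the true hypothesis $\beta_{\mathcal G}=0$ with probability tending to one, and $\mathrm{FDP}\ge1/2-o_p(1)$. This holds for any studentization with $\max_j\hat\sigma_j=O_p(1)$.*

*(ii) Let $Y=V+\epsilon$ with $\epsilon\sim N(0,1)$, and use the distribution transformation. If $s^3=o(n\log p)$ and the coefficients are flat, the group test rejects with probability tending to one. If $s^3\log p=o(n)$, then $\mathrm{FDP}\ge1/2-o_p(1)$ for both kinds of coefficients.*

By part (ii), the thresholds in Theorems 3.3 and 3.4 cannot be lowered by any diverging factor. Part (i) leaves one question: when does the curvature vanish?

**Theorem 4.2.** *(i) A score has $\mathcal C(J)=0$ in every transformation model if and only if $J(u)$ is almost everywhere a multiple of $u-1/2$. For any other score, $\mathcal C(J)\neq0$ for some noise law that is a mixture of three normal laws.*

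*(ii) Let $J(u)=u-1/2$ in the general model (1.1). The curvature vanishes for all the links $(v,\epsilon)\mapsto g(\mu+\sqrt t\,v,\epsilon)$, $\mu\in\mathbb R$, $t>0$, if and only if $\Pr\{g(v',\epsilon')\le g(v,\epsilon)\}$ is almost everywhere a function of $v-v'$.*

Normal mixtures satisfy Assumption A.3. So every other score fails in a model where Theorems 3.3 and 3.4 show that ranks succeed. The models singled out in part (ii) are probabilistic index models in the sense of [20].

**Remark 4.1.** The conclusion also covers transformations that are not based on ranks. In (1.2), $U$ does not depend on $g_0$. In the models above we may therefore choose $g_0$ so that $Y$ has any prescribed continuous, strictly increasing distribution function $F$. A transformation $h(Y)$ is then the score $J=h\circ F^{-1}$. For example, the untransformed test fails in a model where $Y$ is exactly standard normal.

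## 5 Discussions

The distribution transformation was chosen in [21] to protect against outlying responses. It also protects against skewed predictors, and it is the only score that does so for every noise law.

Our results are asymptotic, and we report no simulations. They use the LASSO penalty and take $p$ polynomial in $n$. The negative results concern pseudo-linear procedures. They do not apply to methods that fit the transformation jointly with the index, such as [23]. We have not determined whether a score chosen from the joint law of the index and the response can push the threshold below $n^{1/3}$.

## A Appendix

**Notation.** The Euclidean norm of a tensor is $|\cdot|$. For a random tensor $\phi$, put $\|\phi\|_{L^q}=(E|\phi|^q)^{1/q}$ and $\operatorname{sd}(\phi)=\|\phi-E\phi\|_{L^2}$. The symmetric Hermite tensors are defined by $\langle H_k(z),a^{\otimes k}\rangle=He_k(a^\top z)$ for unit vectors $a$.

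### A.1 Technical assumptions

Throughout, $K$ is a fixed constant.

**Assumption A.1.** The eigenvalues of $\Sigma$ lie in $[1/K,K]$, and $\|a^\top X\|_{\psi_2}\le K\|a\|_2$ for all $a$. Moreover $\|\beta\|_0\vee\max_j\|\theta_j\|_0\le s$, $n\le p\le n^K$ and $s(\log p)^2=o(\sqrt n)$.

The sparsity requirement is the one used for FDR control in [21].

**Assumption A.2.** We have $X=A\xi$, where $E\xi=0$ and $E\xi_k^4\le K$. There is a graph of degree at most $K$ such that disjoint sets of coordinates of $\xi$ with no edge between them are independent. Every row and column of $A$ and of $\Sigma^{-1}$ has $\ell_1$ norm at most $K$.

Examples are well-conditioned independent blocks of bounded size, and stable autoregressions with skewed or discrete innovations.

**Assumption A.3.** The noise has an absolutely continuous density $f$ with $\int (f')^2\le K$.

This allows Cauchy noise. It implies $\|f\|_\infty\le C$. Since $G'$ is the convolution of $f$ with its reflection, it also gives $\|G'''\|_\infty\le K$.

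**Assumption A.4.** The eigenvalues of $\Sigma$ lie in $[1/K,K]$. With $\zeta=\Sigma^{-1/2}X$, all symmetric tensors $M_2,M_3$ of orders two and three satisfy

$$\|\langle M_2,H_2(\zeta)\rangle\|_{L^4}\le K|M_2|,\qquad \operatorname{sd}\langle M_3,H_3(\zeta)\rangle\le K|M_3|.$$

This strengthens the second-order correlation condition of [3]. It holds whenever $\zeta$ has a bounded Poincaré constant, as in design (4.1). Indeed, the Poincaré inequality applied to a centred polynomial $u$ and to $u^2$ gives $\|u\|_{L^4}\le C\|\nabla u\|_{L^4}$. This handles linear forms and then quadratic forms. The partial derivatives of the cubic form are quadratic forms of the first kind.

### A.2 Proofs of theorems

Put $W_j=X_j-Z_j^\top\theta_j$ and $\delta_j=EW_j^2$, so that $W_j=\delta_j(\Sigma^{-1}X)_j$. Put $e=J(U)-X^\top\beta_J$. For the distribution transformation, define

$$m_j(y)=E[W_j\{I(Y\ge y)-U\}],\qquad \psi_j=W_je+m_j(Y),\qquad \sigma_j^2=E\psi_j^2 .$$

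Then $E\psi_j=0$. Let $S_j=\sum_i\psi_{ij}/(\sigma_j\sqrt n)$. The lemmas cited below are in Appendix A.3.

**The proof of Theorem 3.1.** Let $d=\xi-\xi'$ and $u=A^\top\beta$. The vector $d$ is symmetric and has the same dependency graph as $\xi$. We expand over successive neighbourhoods, as in [17].

Fix $k$ and write $u^\top d=L_1+L_2+L_3+L_4$. The four terms collect the indices at distance at most 1, exactly 2, exactly 3, and more than 3 from $k$. Then

$$d_k\perp(L_2,L_3,L_4),\qquad(d_k,L_1)\perp(L_3,L_4),\qquad(d_k,L_1,L_2)\perp L_4 .$$

Let $a_k$ be the sum of $|u_l|$ over indices within distance 3 of $k$. Expand $G$ to second order around $L_4$, and drop the terms that vanish by independence:

$$E\{d_kG(u^\top d)\}=E(d_kL_1)\big[EG'(L_4)+E\{L_3G''(L_4)\}\big]+\tfrac12E\{d_k(L_1^2+2L_1L_2)\}\,EG''(L_4)+O(a_k^3).$$

The second term is zero, because the third moments of $d$ vanish. Expanding $G'$ to first order shows that the square bracket equals $\kappa+O(a_k^2)$. Also $E(d_kL_1)=E(d_k\,u^\top d)=O(a_k)$. Therefore

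$$E\{dG(u^\top d)\}=\kappa E(dd^\top)u+r,\qquad|r_k|\le Ca_k^3 .$$

By (2.2), $\beta_F-\kappa\beta=\frac12\Sigma^{-1}Ar$. Since the degrees are bounded, $\|r\|_q\le C\|u\|_\infty^2\|u\|_q$. The matrices $A$, $A^\top$ and $\Sigma^{-1}$ are bounded on every $\ell_q$, which gives the bound. Finally, $\kappa$ is the integral of the squared density of $V+\epsilon$, so it is positive. ∎

**The proof of Theorem 3.2.** Put $\omega=s^{-1/2}$, $\gamma=\beta_S/\omega$ and $x=\omega X_S=B\zeta$. Then $\gamma\sim N(0,I_s)$, $V=\gamma^\top x$ and $B^\top\gamma=\Sigma^{1/2}\beta$. With $\Gamma=BB^\top$ and $Q=|x|^2$,

$$\|B\|_{op}\le C\omega,\qquad|B|=\tau,\qquad|\Gamma|\le C\omega,\qquad\|Q-\tau^2\|_{L^4}\le C\omega .$$

Unmarked expectations in this proof are over $X$.

*Step 1: three moment relations.* Let $\phi$ be a square-integrable random tensor. By Assumption A.4 and duality, applied to each coordinate of $\phi$,

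$$|E\{H_l(\zeta)\otimes(\phi-E\phi)\}|\le C\operatorname{sd}(\phi),\qquad l=1,2,3 .$$

Applying $B$ to the appropriate slots gives

$$|E(\zeta\otimes\phi)|\le C\operatorname{sd}(\phi),\qquad|E(x\otimes\phi)|\le C\omega\operatorname{sd}(\phi), \tag{A.1}$$

$$E(\zeta\otimes x\otimes\phi)=B^\top\otimes E\phi+O(\omega\operatorname{sd}\phi), \tag{A.2}$$

$$E(\zeta\otimes x^{\otimes2}\otimes\phi)=M\otimes E\phi+\mathcal T E(\zeta\otimes\phi)+O(\omega^2\operatorname{sd}\phi). \tag{A.3}$$

Here $M=E(\zeta\otimes x^{\otimes2})$, and $\mathcal T$ acts on the first slot by

$$(\mathcal Tz)_{jab}=z_j\Gamma_{ab}+B_{aj}(Bz)_b+B_{bj}(Bz)_a .$$

We have $\|\mathcal T\|_{op}\le C\omega$. Taking $\phi=x$ in (A.2) gives $|M|\le C\omega$. The constants do not depend on the order of $\phi$.

*Step 2: Hermite expansion in $\gamma$.* Let $\chi=I(Q\ge\tau^2/2)$. Then $\Pr(\chi=0)\le C\omega^4$. By (A.1), inserting $\chi$ changes $E\{\zeta h(V)\}$ by $O(\omega^2)$.

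Define $c_k(q)=q^{-k/2}E\{h(\sqrt qN)He_k(N)\}$. Parseval's identity gives $\sum_kc_k(q)^2q^k/k!\le1$, and the heat equation gives $c_k'=c_{k+2}/2$. Put $\bar c_k=\chi c_k(Q)$ and $A_k=E(\bar c_k\,\zeta\otimes x^{\otimes k})$. Then

$$E\{\chi\zeta h(V)\}=\sum_{k\ge0}A_k\cdot H_k(\gamma)/k!,$$

where the dot contracts the last $k$ slots. The terms are orthogonal in $L^2(\gamma)$, and the $k$th has squared norm at most $|A_k|^2/k!$.

*Step 3: degrees $k\ge4$.* Put $w_k^2=E(\bar c_k^2Q^k)$, so that $\sum_k w_k^2/k!\le1$. For $l\le4$, the tensor $\phi_l=\bar c_kx^{\otimes(k-l)}$ has $\|\phi_l\|_{L^2}\le Cw_k$. By (A.1), $|E\phi_2|+|E\phi_3|\le C\omega w_k$. By (A.2) with $\phi_3$, $|E(\zeta\otimes\phi_2)|\le C\omega w_k$. By (A.3) with $\phi_2$, $|A_k|\le C\omega^2w_k$. So these degrees contribute $O(\omega^2)$ in $L^2(\gamma)$ in total.

*Step 4: degrees $k\le3$.* For these $k$, $\bar c_k$ is bounded and $\|\bar c_k-c_k(\tau^2)\|_{L^2}\le C\omega$. Note that $c_2(\tau^2)=c_h$.

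- For $k=0$, we have $\bar c_0=c_0(\tau^2)+\frac12c_h(Q-\tau^2)+O\{(Q-\tau^2)^2\}$ pointwise, including where $\chi=0$. By (A.1), $A_0=\frac12c_hE(\zeta Q)+O(\omega^2)$.
- For $k=1$, (A.2) gives $A_1=(E\bar c_1)B^\top+O(\omega^2)$. The main term contributes a multiple of $B^\top\gamma$.
- For $k=2$, (A.1) and (A.3) give $A_2=c_hM+O(\omega^2)$. The main term contributes $\frac12c_hE\{\zeta(V^2-Q)\}$.
- For $k=3$, take $\phi=\bar c_3x$. Then $|E\phi|\le C\omega$ and $E(\zeta\otimes\phi)=(E\bar c_3)B^\top+O(\omega)$. By (A.3), $A_3=(E\bar c_3)\mathcal TB^\top+O(\omega^2)$.

In the last case, direct contraction gives

$$(\mathcal TB^\top)\cdot H_3(\gamma)=3(\gamma^\top\Gamma\gamma-\tau^2)B^\top\gamma-6B^\top\Gamma\gamma .$$

The first term is a multiple of $B^\top\gamma$. The second has $L^2(\gamma)$ norm $6|B^\top\Gamma|\le C\omega^2$.

Adding all degrees, we obtain, for a scalar $\kappa(\gamma)$,

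$$E\{\zeta h(V)\}=\kappa(\gamma)\Sigma^{1/2}\beta+\tfrac12c_hE(\zeta V^2)+O(\omega^2)\quad\text{in }L^2(\gamma).$$

Multiplying by $\Sigma^{1/2}$ proves (i).

*Step 5: ranks.* The vector $\bar\zeta=(\zeta-\zeta')/\sqrt2$ satisfies Assumption A.4 with a new constant. To see this, note that after symmetrization

$$2H_2(\bar\zeta)=H_2(\zeta)-2\zeta\otimes\zeta'+H_2(\zeta'),$$

$$2^{3/2}H_3(\bar\zeta)=H_3(\zeta)-3H_2(\zeta)\otimes\zeta'+3\zeta\otimes H_2(\zeta')-H_3(\zeta').$$

The mixed terms are bounded by conditioning on one copy. The required $L^4$ bound on linear forms is the rank-one case of Assumption A.4. Now apply (i) to $D/\sqrt2$ and $h(v)=G(\sqrt2v)$. This $h$ is odd, so $c_h=0$, and (2.2) gives (ii). ∎

**The proof of Theorem 3.3.** Take $b=\kappa\beta$. Theorem 3.1 and (3.1) give

$$\|\beta_F-b\|_2^2\le Cs\|\beta\|_\infty^6=o(s/n),\qquad\sqrt n\|\beta_F-b\|_\infty=o(1/\sqrt{\log p}).$$

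By Lemma A.3, every unit combination of two of the $\psi_j$ has variance bounded below. Hence $\sigma_j\asymp1$, and the correlation matrix $\Lambda$ of the $\psi_j$ has $\max_{j\ne k}|\Lambda_{jk}|\le1-c$. The same lemma gives $\|\Lambda\|_{op}\le C$.

Under the null, Lemma A.2(b) gives $\max_{j\in\mathcal G}|\tilde T_{nj}-S_j|=o_p(1/\sqrt{\log p})$. Since $\max_j|S_j|=O_p(\sqrt{\log p})$, we have $M_{n,\mathcal G}=\max_{j\in\mathcal G}S_j^2+o_p(1)$. Lemma A.1(b) and (c) give the limit. The power statement follows from Lemma A.2(a). ∎

**The proof of Theorem 3.4.** Let $\kappa$ be the minimizer in Theorem 3.2(ii), and put $b=\kappa\beta$ and $r=\beta_F-b$. By that theorem, $n\|r\|_2^2=O_p(n/s^2)=o_p(s\log p)$. After discarding a set of $\beta$ of vanishing probability, we may therefore work along a deterministic sequence with

$$n\|r\|_2^2=o(s\log p),\qquad\|\beta\|_2\to1,\qquad\|\beta\|_\infty\to0,$$

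in which all but $o(s)$ active coefficients exceed $1/(\sqrt s\log p)$ in absolute value.

We have $tG(t)>0$ for $t\ne0$, because $\epsilon-\epsilon'$ charges every neighbourhood of zero. By (2.2) and the Paley–Zygmund inequality, $\beta^\top\Sigma\beta_F\ge c$. Since $\|\beta_F\|_2\le C$, it follows that $\kappa\asymp1$.

*Exceptional indices.* By the bound on $r$ and Lemma A.3, we can set aside $o(s)$ indices so that all others satisfy $\sigma_j\ge c$ and $\sqrt n|r_j|=o(\sqrt{\log p})$ uniformly.

*True discoveries.* By Lemma A.2(a), with probability tending to one all but $o(s)$ active indices have $|\tilde T_{nj}|>\sqrt{2\log p}$. This proves the last claim of the theorem.

Put $\nu(t)=2p\bar\Phi(t)$ and define $t_*$ by $\nu(t_*)=\alpha s/2$. Since $\nu(\sqrt{2\log p-\log\log p})$ is bounded, $t_*$ lies in the search interval. Thus $\hat t\le t_*$ and $\nu(\hat t)\le\alpha R(\hat t)$ with probability tending to one. It remains to bound the number of false rejections at $t$ by $\{1+o_p(1)\}\nu(t)$, uniformly in $t\le t_*$. The exceptional indices are negligible here, because $\nu(t)\ge\alpha s/2$.

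*Nulls with $\sqrt n|r_j|\le1/\log p$.* For these, Lemma A.2(b) gives $\tilde T_{nj}=S_j+o_p(1/\sqrt{\log p})$. A shift of this size changes $\nu(t)$ by a factor $1+o(1)$. We use a grid argument as in [13]. Fix $a>0$, and cover $[0,t_*]$ by $O(\log p)$ points at which $\nu$ changes geometrically by the factor $1+a$. By Lemma A.4 and Chebyshev's inequality, the probability that $\#\{j:|S_j|\ge t\}>(1+a)\nu(t)$ at some grid point is at most $C_a(s^{-1}+n^{-1/9}\log p)$. Monotonicity fills the gaps, and $a$ is arbitrary.

*The remaining nulls.* There are at most $s\log^3p$ of them, and they satisfy $\tilde T_{nj}=S_j+o_p(\sqrt{\log p})$. Note that $t_*^2\sim2\log(p/s)$ and $p/s\ge\sqrt p$. For $t\le t_*/2$ we have $\nu(t)\gg s\log^3p$, so they are negligible. For $t>t_*/2$, with probability tending to one every rejection among them has $|S_j|\ge t_*/3$. By Bernstein's inequality, the expected number of such indices is at most $2sp^{-c}\log^3p=o(s)$. ∎

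**The proof of Theorem 4.1.** For Gaussian coefficients, condition on $\beta$. In both cases we may assume $\|\beta\|_2\to1$ and $\|\beta\|_\infty\to0$. The vector $\beta_J$ is supported on $\{1,\dots,2s\}$, so Lemma A.2 applies with $b=\beta_J$.

(i) By Lemma A.5, $|\beta_{J,2k}|\ge c\beta_{2k-1}^2$ for $k\le s$. Since $\sqrt n/s\gg\sqrt{\log p}$, the ratio $\sqrt n|\beta_{Jj}|/\sqrt{\log p}$ diverges uniformly over all but $o(s)$ indices $j\in\mathcal G$. By Lemma A.2(a), their statistics exceed both $\sqrt{c_{\mathcal G}}$ and $\hat t$ with probability tending to one. There are at most $s$ true discoveries, so $\mathrm{FDP}\ge1/2-o_p(1)$.

(ii) In the notation of Lemma A.5, $Eh(V+x)=EG(V-V'+x)$ is odd in $x$. Hence $c_{2,n}=0$ exactly. For a standard normal index this function is $\Phi(x/2)-1/2$, so $c_{3,n}\to-\varphi(0)/8$. Therefore

$$\beta_{F,2k}=\{\varphi(0)/320+o(1)\}\,\beta_{2k-1}^3 .$$

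If $s^3\log p=o(n)$, the argument of (i) gives the FDP claim.

Now let the coefficients be flat and $s^3=o(n\log p)$. Then $n\log s/s^3\to\infty$, as one sees by separating $s\le n^{1/4}$ from $s>n^{1/4}$. Fix $L>0$. By Lemmas A.2(b) and A.3, with probability tending to one,

$$\tilde T_{nj}\ge S_j+L/\sqrt{\log s}\qquad\text{for all }j\in\mathcal G .$$

At $t=\sqrt{c_{\mathcal G}}-L/\sqrt{\log s}$ we have $s\bar\Phi(t)\to\frac12|\log(1-\alpha)|e^{\sqrt2L}$. By Lemma A.4, the probability that no $S_j$, $j\in\mathcal G$, reaches $t$ is at most $Ce^{-\sqrt2L}+o(1)$. Let $L\to\infty$. ∎

**The proof of Theorem 4.2.** (i) For $J(u)=u-1/2$, the curvature is $E\{G(N-N')(N^2-1)\}$, which vanishes by symmetry.

Conversely, suppose that $\mathcal C(J)=0$ for all three-component normal mixtures. Fix $0<a<a+w<1$ and take the noise law

$$a\,N(-L^2,L^2)+w\,N(0,1)+(1-a-w)\,N(L^2,L^2).$$

Let $L\to\infty$. On the outer components, $F_0(Y_0)$ becomes independent of $N$. On the middle component, it tends to $a+w\Phi\{(N+N')/\sqrt2\}$. We may pass to the limit in $\mathcal C(J)$ for bounded continuous $J$, and then for all scores, because $|\mathcal C(J)|\le\sqrt2\|J\|_{L^2}$. Since $E\{N^2-1\mid N+N'=\sqrt2z\}=(z^2-1)/2$, we get

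$$E[J\{a+w\Phi(N)\}(N^2-1)]=0\qquad\text{for all such }a,w .$$

Any mollification $\tilde J$ of $J$ satisfies the same identity in the interior of $(0,1)$. Gaussian integration by parts gives

$$E\{\Phi(N)(N^2-1)\}=0,\qquad E\{\Phi(N)^2(N^2-1)\}=\int\varphi^3>0 .$$

Taylor expansion as $w\to0$ therefore gives $\tilde J''(a)=0$. So $J$ is affine almost everywhere, and it is centred by definition.

(ii) Put $P(v,v')=\Pr\{g(v',\epsilon')\le g(v,\epsilon)\}-1/2$ and

$$\Psi(v,v';t)=EP(v+\sqrt tN,\,v'+\sqrt tN').$$

The curvature of the link indexed by $(\mu,t)$ is $t\,\partial_v^2\Psi(\mu,\mu;t)$. If $P$ depends only on $v-v'$, then $\Psi$ is an odd function of $v-v'$, and this derivative vanishes.

Conversely, suppose that it always vanishes. Use the coordinates $a=(v+v')/\sqrt2$ and $d=(v-v')/\sqrt2$. The function $\Psi$ is odd in $d$. Hence

$$\Xi=(\partial_v^2-\partial_{v'}^2)\Psi=2\partial_a\partial_d\Psi$$

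is even in $d$, and on $d=0$ it equals $2\partial_v^2\Psi=0$. By the heat equation, $\partial_d^{2k}\Xi=(2\partial_t-\partial_a^2)^k\Xi=0$ on $d=0$. The odd derivatives in $d$ vanish there by evenness. Since $\Xi$ is real analytic in $d$, it vanishes identically. Thus $\partial_a\Psi$ is both constant and odd in $d$, so it is zero. Letting $t\to0$ completes the proof. ∎

### A.3 Some technical lemmas

**Lemma A.1 (known results).**

*(a) [14, Lemma 1]. Under Assumption A.1, with probability tending to one, $\|X^\top\Delta\|_n^2\ge c\|\Delta\|_2^2-C(\log p/n)\|\Delta\|_1^2$ for all $\Delta$.*

*(b) [5, Proposition 2.1]. Consider i.i.d. centred vectors in $\mathbb R^d$ whose coordinates are uniformly sub-exponential, with variances bounded below. If $\log^7(dn)=o(n)$, their normalized sum and the Gaussian vector with the same covariance give rectangles the same probability, up to a uniform $o(1)$.*

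*(c) [4, Lemma 6]. Let $(N_j)_{j\le d}$ be centred Gaussian with unit variances and correlations $\Lambda_{jk}$. Suppose $\max_{j\ne k}|\Lambda_{jk}|\le1-c$ and $\max_j\sum_k\Lambda_{jk}^2\le C$. Then $\Pr(\max_jN_j^2-2\log d+\log\log d\le t)\to\exp(-\pi^{-1/2}e^{-t/2})$ as $d\to\infty$.*

*(d) [22]. Let $\mathbf S$ be a sum of independent centred vectors in $\mathbb R^2$, each of norm at most $a$. Let $\mathbf N$ be centred Gaussian with the same covariance. For a Borel set $B$ with $x$-neighbourhood $B^x$, we have $\Pr(\mathbf S\in B)\le\Pr(\mathbf N\in B^x)+Ce^{-cx/a}$. The same holds with $\mathbf S$ and $\mathbf N$ exchanged.*

**Lemma A.2.** *Let Assumption A.1 hold. Suppose that a deterministic $b$ has $\|b\|_0\le2s$ and $\|\beta_J-b\|_2^2=O(s\log p/n)$.*

*(a) Uniformly in $j$, $\hat\sigma_j=O_p(1)$ and*

$$T_{nj}=\sqrt n\{\delta_j\beta_{Jj}+o_p(1)|b_j|\}+O_p(\sqrt{\log p}).$$

*(b) For the distribution transformation, if $\|b\|_\infty\to0$, then uniformly over $j$ with $\sigma_j\ge c$,*

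$$\tilde T_{nj}=S_j+\sqrt n\{\delta_j\beta_{Fj}/\sigma_j+o_p(1)(|b_j|+|\beta_{Fj}|)\}+o_p(1/\sqrt{\log p}).$$

*Proof.* All bounds below are uniform in $j$. Put $r_n=s\log p/\sqrt n+n^{-1/5}=o(1/\log p)$. By Rosenthal's inequality and $p\le n^K$, the empirical moments of degree at most four used below are within $O_p(n^{-2/5})$ of their means.

*The LASSO.* We use the usual oracle argument [2]. Write $y=X^\top b+e+\rho$, where $\rho=y-J(U)+X^\top(\beta_J-b)$. By (2.1), $\|\rho\|_n^2=O_p(s\lambda^2)$. Since $E(Xe)=0$, Bernstein's inequality gives $\max_k|\langle X_k,e\rangle_n|\le\lambda/2$ with probability tending to one. On this event, $\Delta=\hat\beta-b$ satisfies

$$\tfrac14\|X^\top\Delta\|_n^2+\tfrac\lambda2\|\Delta\|_1\le\|\rho\|_n^2+2\lambda\|\Delta_{\operatorname{supp}b}\|_1 .$$

Either the first term on the right is the larger, or $\|\Delta\|_1\le8\|\Delta_{\operatorname{supp}b}\|_1$ and Lemma A.1(a) applies. In both cases $\|X^\top\Delta\|_n^2+\lambda\|\Delta\|_1=O_p(s\lambda^2)$. The same argument gives this bound for every $\hat\theta_j-\theta_j$.

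*The numerator.* We have $\hat e_j=e+\rho+X_jb_j-Z_j^\top\Delta_{-j}$, and we use four estimates.

- By the optimality conditions for $\hat\theta_j$, $|\langle Z_j^\top\Delta_{-j},\hat W_j\rangle_n|\le\lambda\|\Delta\|_1$.
- By Hölder's inequality for $e$ and the Cauchy–Schwarz inequality for $\rho$, $\langle e+\rho,\hat W_j-W_j\rangle_n=O_p(s\lambda^2)$.
- We have $\langle X_j,\hat W_j\rangle_n=\delta_j+o_p(1)$.
- By Bernstein's inequality, $\langle X^\top(\beta_J-b),W_j\rangle_n=\delta_j(\beta_{Jj}-b_j)+O_p(\sqrt s\lambda^2)$.

Together they give

$$T_{nj}=\sqrt n\langle e,W_j\rangle_n+\sqrt n\langle y-J(U),W_j\rangle_n+\sqrt n\{\delta_j\beta_{Jj}+o_p(1)|b_j|\}+O_p(r_n). \tag{A.4}$$

The first two terms are $O_p(\sqrt{\log p})$, by Bernstein's inequality and (2.1).

For the distribution transformation, the second term of (A.4) equals

$$n^{-1/2}\sum_lm_j(Y_l)+n^{-3/2}\sum_{i,l}k_j(i,l),\qquad k_j(i,l)=W_{ij}\{I(Y_l\le Y_i)-U_i\}-m_j(Y_l).$$

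For $i\ne l$, the kernel has mean zero given either observation. In the expansion of $E\{\sum_{i,l}k_j(i,l)\}^{2q}$, a term therefore vanishes unless every index occupies at least two of the $4q$ slots. So this moment is at most $C_qn^{2q}$. Taking $q$ large, the double sum contributes $O_p(n^{-1/4})$ uniformly in $j$. The first two terms of (A.4) then add up to $\sigma_jS_j+O_p(r_n)$.

*The denominator.* Since $\max_{i,k}|X_{ik}|=O_p(\sqrt{\log p})$, both $\max_i|\hat W_{ij}-W_{ij}|$ and $\max_i|Z_{ij}^\top\Delta_{-j}|$ are $O_p(r_n)$. Also $\max_i|\hat W_{ij}|\,\|\rho\|_n=O_p(r_n)$. Hence

$$\|\hat W_j\hat e_j-W_je\|_n=O_p(r_n+|b_j|).$$

As $|\hat m_j|\le\|\hat W_j\|_n$, this completes (a).

Next, $\hat m_j(Y_l)-m_j(Y_l)=n^{-1}\sum_ik_j(i,l)+O_p(r_n)$. Given observation $l$, the terms with $i\ne l$ are independent, centred and sub-Gaussian. So the average is $O_p(\sqrt{\log p/n})$ uniformly in $j$ and $l$. Thus $\hat\sigma_j=\sigma_j+O_p(r_n+|b_j|)$. Dividing (A.4) by $\hat\sigma_j$ gives (b). ∎

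**Lemma A.3.** *In model (1.2), let Assumption A.1 hold and let $\|\beta\|_2\le C$. Suppose that, for a fixed $\ell>0$, every interval of length $\ell$ has noise probability at most $1/4$. Then, for all unit vectors $a$,*

$$E\Big(\sum_ja_j\psi_j\Big)^2\le C,\qquad E\Big(e\sum_ja_jW_j\Big)^2\ge c,\qquad\sum_jEm_j(Y)^2\le C .$$

*In particular, $\sigma_j$ is bounded below for all but $O(1)$ indices. Under Assumptions A.2 and A.3, also $\sup_{j,y}|m_j(y)|\le C\|\beta\|_\infty$.*

The interval condition holds for any fixed continuous law, and uniformly under Assumption A.3.

*Proof.* The variables $e$ and $W_a=\sum_ja_jW_j$ are uniformly sub-Gaussian, and $EW_a^2\asymp1$. By the Cauchy–Schwarz inequality, $|\sum_ja_jm_j(y)|\le C$ for every $y$ and every unit $a$. This gives the first and third bounds.

For the second, we may take $g_0$ to be the identity. Partition the line into cells of length $\ell$. Suppose that a cell contains a point $v$ with $\operatorname{Var}F(v+\epsilon)\le x^2$. By Chebyshev's inequality, some interval $I$ of length $4x$ has $\Pr\{F(v+\epsilon)\in I\}\ge3/4$. Since $F^{-1}(I)$ is an interval, this probability is at least $1/2$ at every point of the cell. As $U$ is uniform, $V$ falls in the cell with probability at most $8x$. Thus, for every $L>0$,

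$$\pi_x:=\Pr\{\operatorname{Var}(U\mid V)\le x^2\}\le8x(2L/\ell+2)+C/L^2 .$$

Also

$$E(e^2W_a^2)\ge E\{W_a^2\operatorname{Var}(U\mid V)\}\ge x^2(EW_a^2-C\sqrt{\pi_x}).$$

Choosing $L$ large and then $x$ small gives the second bound.

For the last claim, $v\mapsto\Pr(Y\ge y\mid V=v)$ is Lipschitz with constant $\|f\|_\infty$. So is $v\mapsto E(U\mid V=v)$, which is an average of such functions. Deleting from $V$ the terms within distance one of $k$ makes it independent of $\xi_k$. Hence $|E[\xi_k\{I(Y\ge y)-U\}]|\le C\|\beta\|_\infty$. Finally, $W_j=\delta_j(\Sigma^{-1}A\xi)_j$ has coefficients of bounded $\ell_1$ norm. ∎

**Lemma A.4.** *In the setting of Lemma A.3, let $\mathcal H$ be a nonempty set of indices with $\sigma_j\ge c$. For $0\le t\le2\sqrt{\log p}$, put $\mu=|\mathcal H|\bar\Phi(t)$. Then, for either sign,*

$$E\big(\#\{j\in\mathcal H:\pm S_j\ge t\}-\mu\big)^2\le C\mu+Cn^{-1/9}\mu^2 .$$

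*Proof.* First replace $(S_j)$ by a Gaussian vector with the same correlation matrix $\Lambda$. By the Schur product theorem, every entrywise power of $\Lambda$ has operator norm at most $\|\Lambda\|_{op}\le C$. Expanding the indicator in Hermite polynomials then bounds the variance of the count by $C\mu$.

For the original sums, truncate the sub-exponential variables $\psi_{ij}/\sigma_j$ at $n^{1/4}$, then recentre and rescale. The resulting errors are smaller than any power of $n$. Apply Lemma A.1(d) to single coordinates and to pairs, with $a=Cn^{-1/4}$ and $x=n^{-1/8}$. Up to similarly small errors, the first two moments of the count lie between their Gaussian values at $t+2x$ and $t-2x$. Since $\bar\Phi(t\pm2x)/\bar\Phi(t)=1+O(n^{-1/9})$, the claim follows. ∎

**Lemma A.5.** *Take design (4.1) with a fixed link, noise law and score. Let $\beta$ be supported on $S$, with $\|\beta\|_2\to1$ and $\|\beta\|_\infty\to0$. Put $h(v)=E\{J(U)\mid V=v\}$, and let $c_{l,n}$ be the $l$th derivative of $x\mapsto Eh(V+x)$ at zero. Then $\|\beta_J\|_\infty\to0$ and, uniformly in $k\le s$,*

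$$\beta_{J,2k}=\frac{c_{2,n}}{10}\beta_{2k-1}^2-\frac{c_{3,n}}{40}\beta_{2k-1}^3+O(\beta_{2k-1}^4).$$

*Moreover, $c_{l,n}\to E[J\{F_0(Y_0)\}He_l(N)]$ for each $l$.*

*Proof.* Put $u_k=\beta_{2k-1}/\sqrt2$. Then $V=\sum_ku_k\eta_k+\sigma\tilde N$, where $\tilde N$ is standard normal and $\sigma^2\to1/2$. Let $\varphi_\sigma$ be the density of $\sigma\tilde N$. Fix $k$ and define

$$H(x)=Eh(V-u_k\eta_k+x)=E\Big\{h(V)\,\frac{\varphi_\sigma(\sigma\tilde N+u_k\eta_k-x)}{\varphi_\sigma(\sigma\tilde N)}\Big\}.$$

Since $\eta_k$ is bounded, the Cauchy–Schwarz inequality bounds each derivative of $H$ on compact sets, uniformly in $k$ and $n$. Gaussian integration by parts gives

$$\sqrt2\,\beta_{J,2k}=E\{\eta_kH(u_k\eta_k)\}-u_kEH'(u_k\eta_k).$$

The same formula with a plus sign gives $\sqrt2\beta_{J,2k-1}=O(|u_k|)$.

The third and fourth cumulants of $\eta_k$ are $2\sqrt2/5$ and $-3/5$. By Taylor expansion,

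$$\sqrt2\,\beta_{J,2k}=\tfrac{\sqrt2}5u_k^2H''(0)-\tfrac1{10}u_k^3H'''(0)+O(u_k^4).$$

Since $c_{l,n}=EH^{(l)}(u_k\eta_k)=H^{(l)}(0)+O(u_k^2)$, the expansion follows.

For the limit, note that $c_{l,n}=\sigma^{-l}E\{J(U)He_l(\tilde N)\}$ is bounded by $C_l\|J\|_{L^2}$. So it suffices to treat $J$ continuous on $[0,1]$. Let $f_V$ be the density of $V$. By the central limit theorem for $\sum_ku_k\eta_k$ and Gaussian smoothing, $f_V^{(l)}\to\varphi^{(l)}$ in $L^1$ for every $l\ge0$. The case $l=0$ gives $F\to F_0$ uniformly. Hence $h(v)\to EJ[F_0\{g(v,\epsilon)\}]$ uniformly. We may now pass to the limit in $c_{l,n}=(-1)^l\int hf_V^{(l)}$. ∎
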